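# Identifiability and minimax rates for Gaussian functional canonical correlation analysis when each curve is contaminated separately

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study canonical correlation analysis for two jointly Gaussian curves that are contaminated separately. With probability $\varepsilon$, and independently of the other one, each curve is replaced by an arbitrary random function of itself. Under Huber's model a bias of order $\varepsilon$ is unavoidable, but under separate contamination it can be removed. If $\varepsilon<1/4$ and the cross–correlation operator is compact with norm less than one, the contaminated distribution determines all the positive canonical correlations and their canonical subspaces. If this operator is Hilbert–Schmidt, we construct sieve estimators of any separated canonical pair which are strongly consistent for a fixed, sufficiently small $\varepsilon$. Under an additional polynomial approximation condition, the minimax rates are $\varepsilon/\sqrt{\log n}$ for the directions and $\varepsilon/\log n$ for the correlation.

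*Key words:* Canonical correlation, Contamination, Functional data, Identifiability, Minimax rates, Sieves

*AMS Subject Classification:* MSC 62G35; MSC 62H20

## 1. Introduction

Canonical correlation analysis describes the association between two curves recorded on the same subject. Leurgans et al. [16] showed that its sample version must be regularized, and He et al. [11] studied the existence of the population directions. Since Pearson's correlation is sensitive to atypical data, Alvarez et al. [3] combined the maximum association estimators of Alfons et al. [1] with sieves. Boente and Kudraszow [4] considered roughness penalties. The consistency results of both papers recover the parameters of the clean process when the sample is not contaminated.

One would like to recover them when outliers are present. In the model of Huber [13] this is impossible, because two laws at total variation distance $\varepsilon/(1-\varepsilon)$ can produce the same contaminated law. Accordingly, the optimal covariance estimators of Chen et al. [8] and Minasyan and Zhivotovskiy [18] have an error of order $\varepsilon$ that does not decrease with the sample size.

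That argument lets the outlying mechanism act on both curves at once. When the curves come from different instruments, each instrument may fail in a way that depends arbitrarily on its own signal, but it has no access to the other signal. The closest model we know is the independent contamination model of Alqallaf et al. [2], in which coordinates are replaced by values independent of the clean data. Centofanti et al. [7] apply cellwise robust methods to canonical correlation. Neither paper establishes consistency at a fixed contamination level.

In this paper, we show that the canonical structure of a Gaussian pair is identifiable under separate contamination, and we find the optimal rates for estimating it. The reason is that separate contamination multiplies the joint density, viewed as an operator, on the left and on the right by operators close to the identity. The singular values of a bivariate normal density are proportional to $\lambda^k$, $k\ge0$. Contamination changes each of them by a factor $1+O(\varepsilon)$, whereas changing the correlation by $\delta$ multiplies the $k$–th one by $e^{ck\delta}$. A sample of size $n$ resolves about $\log n$ of them.

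Several ingredients have precedents. Molinari [19] uses a lower bound on the probability of a correct record, and Hu and Schennach [12] use operator inversion for conditionally independent measurements. Logarithmic rates arise for Gaussian location under other restrictions of Huber's model, see Kotekal and Gao [14] and Ma et al. [17]. Our estimator follows the minimum distance principle of Yatracos [23] and Donoho and Liu [9]. Our lower bounds use a frequency cut–off familiar from deconvolution, as in Butucea and Matias [6].

The rest of the paper is arranged as follows. Section 2 sets out the model. Section 3 states the identifiability theorem and defines the estimators. Their consistency and optimality are studied in Section 4, and Section 5 discusses the scope of the results. All proofs are given in the Appendix.

## 2. Notation and Preliminaries

Let $(X,Y)$ be a random element of $\mathcal H_1\times\mathcal H_2$, a product of separable Hilbert spaces, with law $P$ and unknown mean. Denote by $\mathcal L_1$ the closure in $L^2(P)$ of the variables $c+\langle u,X\rangle$, taken modulo constants and endowed with the covariance as inner product. Define $\mathcal L_2$ from $Y$ in the same way. The cross–correlation operator $R:\mathcal L_2\to\mathcal L_1$ is given by $\mathrm{Cov}(\xi,R\zeta)=\mathrm{Cov}(\xi,\zeta)$. We will need the following assumption.

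**A1** $P$ is Gaussian, the covariance operators of $X$ and $Y$ are injective, and $R$ is compact with $\|R\|<1$.

The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $R$, completed by zeros if necessary. The canonical variates $(U_j,V_j)$ are its singular vectors. The canonical subspaces of a value $\rho>0$ are the eigenspaces of $RR^*$ and $R^*R$ for $\rho^2$.

If $U_j=\langle\Phi_j,X\rangle$ and $V_j=\langle\Psi_j,Y\rangle$, then $(\Phi_j,\Psi_j)$ are the canonical directions. We do not need to assume that such elements exist. As in [3, 16], the error of a pair of directions is measured through the variates,
$$\Delta_j(u,v)=\{1-\mathrm{Corr}_P^2(\langle u,X\rangle,U_j)\}^{1/2}+\{1-\mathrm{Corr}_P^2(\langle v,Y\rangle,V_j)\}^{1/2}.$$

### 2.1. Separate contamination

Let $\mathcal K_\varepsilon$ be the set of pairs $K=(K_1,K_2)$ with
$$K_i=(1-\varepsilon)I+\varepsilon Q_i ,$$
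where $Q_i$ is any Markov kernel on $\mathcal H_i$. Given $(X,Y)$, the recorded curves are drawn independently from $K_1(X,\cdot)$ and $K_2(Y,\cdot)$. Their law is denoted $P_K$. Thus, writing $(f\otimes g)(x,y)=f(x)g(y)$,
$$P_K(f\otimes g)=P(K_1f\otimes K_2g)$$
for bounded measurable $f$ and $g$.

The model includes gross replacements, spikes, saturation and time shifts. The probability of failure may depend on the curve, provided that it never exceeds $\varepsilon$.

**Remark 2.1.** Maximizing a robust association measure does not remove this contamination. Let $x_1,x_2$ be independent standardized scores of $X$. Suppose that the only cross–dependence is a correlation $\rho>0$ between $x_1$ and a score $y_1$ of $Y$, and let $Q_1$ interchange $x_1$ and $x_2$ while $Y$ is left intact. The marginal laws do not change. Hence, Spearman's coefficient between the recorded $x_1\cos t+x_2\sin t$ and $y_1$ equals
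$$(1-\varepsilon)s(\rho\cos t)+\varepsilon s(\rho\sin t),\qquad s(r)=(6/\pi)\arcsin(r/2).$$
Its derivative at $t=0$ is positive, so the true direction is not a maximizer.

**Remark 2.2.** The covariance operator need not be identifiable. If a score of $X$ is independent of all the other scores of $X$ and $Y$, Huber's argument applied to that score leaves its variance undetermined.

## 3. The estimators

### 3.1. Identifiability of the canonical analysis

The following result requires neither gaps between the canonical correlations nor conditions on the outliers.

**Theorem 3.1.** *Let $P$ and $P'$ satisfy* **A1** *and let $K,K'\in\mathcal K_\varepsilon$ with $\varepsilon<1/4$. If $P_K=P'_{K'}$, then $P$ and $P'$ are equivalent measures. They have the same positive canonical correlations, with the same multiplicities and the same canonical subspaces. In particular, the variates of a simple positive canonical correlation agree up to sign and additive constants.*

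Some restriction on $\varepsilon$ is needed. For $\varepsilon=1/2$, the kernel in Remark 2.1 gives the same recorded law whether $y_1$ is correlated with $x_1$ or with $x_2$.

### 3.2. Sieve minimum distance approach

Fix orthonormal bases of $\mathcal H_1$ and $\mathcal H_2$, and take $n$ independent observations from $P_K$. Let $P_n$ be the empirical law on $\mathbb R^p\times\mathbb R^q$ of their first $p$ and $q$ scores.

On either Euclidean space, let $\mathcal F_N$ be the class of functions
$$\mathrm{sign}\Big(\sum_{i=1}^N\prod_{l=1}^N \ell_{il}\Big),\qquad \ell_{il}\ \text{affine}.$$
For a finite signed measure $\nu$, define
$$\|\nu\|_{\mathcal F}=\sup_{N\ge1}\;N^{-2}\sup_{f,g\in\mathcal F_N}|\nu(f\otimes g)|.$$

Given $j\ge1$ and $\kappa\in(0,1)$, let $\mathcal G_j(\kappa)$ be the class of laws satisfying **A1** and the following two conditions, where $\rho_0=1$.

**C1** $\rho_{j-1}-\rho_j\ge\kappa$ and $\rho_j-\rho_{j+1}\ge\kappa$.

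**C2** $\rho_1\le1-\kappa$ and $\sum_i\rho_i^2\le1/\kappa$.

For $p,q\ge j$, choose $(\widehat P,\widehat K)$ minimizing, up to $1/n$,
$$\|P_n-P'_{K'}\|_{\mathcal F}\tag{1}$$
over $P'\in\mathcal G_j(\kappa/2)$ and $K'\in\mathcal K_\varepsilon$, both defined on $\mathbb R^p\times\mathbb R^q$. The estimators $\widehat\rho_j$ and $(\widehat\Phi_j,\widehat\Psi_j)$ are the $j$–th canonical correlation and directions of $\widehat P$, the directions being expanded in the chosen bases.

The upper bounds below hold on a measurable event for every such minimizer. For non–measurable estimators, the lower bounds hold in outer probability.

## 4. Consistency

Let $\Pi_p$ and $\Pi_q$ be the orthogonal projections of $\mathcal L_1$ and $\mathcal L_2$ onto the spans of the retained scores. The approximation error of the sieve is
$$\beta_{p,q}=\|R-\Pi_pR\,\Pi_q\|_{\mathrm{HS}}.$$
Under **C2**, it tends to zero as $p,q\to\infty$. It vanishes in the multivariate case when all coordinates are kept.

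**Theorem 4.1.** *There are constants $\varepsilon_0,C>0$, depending only on $\kappa$, with the following property. Let $P\in\mathcal G_j(\kappa)$, $K\in\mathcal K_\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, $p,q\ge j$ and $t\ge1$. Put*
$$\eta=\sqrt{\frac{p+q+t}{n}}+\beta_{p,q},\qquad L=\log\Big(e+\frac\varepsilon\eta\Big).$$
*Then, with probability at least $1-e^{-t}$,*
$$\Delta_j(\widehat\Phi_j,\widehat\Psi_j)\le C\Big(\eta+\frac{\varepsilon}{\sqrt L}\Big),\qquad |\widehat\rho_j-\rho_j|\le C\Big(\eta+\frac\varepsilon L\Big).$$

Taking $t=2\log n$ and using the Borel–Cantelli lemma gives the next result.

**Corollary 4.1.** *Let $P\in\mathcal G_j(\kappa)$ and $K\in\mathcal K_\varepsilon$, with $\varepsilon\le\varepsilon_0$ fixed. If $p_n,q_n\to\infty$ and $(p_n+q_n)/n\to0$, then $\widehat\rho_j\to\rho_j$ and $\Delta_j(\widehat\Phi_j,\widehat\Psi_j)\to0$ almost surely.*

Since $\mathcal K_\varepsilon\subset\mathcal K_{\varepsilon_0}$, consistency does not require knowing $\varepsilon$. One may use $\varepsilon_0$ in (1).

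### 4.1. Optimality

The logarithmic terms cannot be improved, even when only $X$ is contaminated.

**Theorem 4.2.** *Assume that $\dim\mathcal H_1>j$, $\dim\mathcal H_2\ge j$, $\kappa\le1/(2j+2)$, $0<\varepsilon\le1/2$ and $n\ge2$. There is $c>0$, depending only on $j$, such that all estimators $(\widetilde\Phi,\widetilde\Psi,\widetilde\rho)$ satisfy*
$$\sup_{P,K}\Pr\Big\{\Delta_j(\widetilde\Phi,\widetilde\Psi)\ge\frac{c\,\varepsilon}{\sqrt{\log n}}\Big\}\ge\frac14,\qquad \sup_{P,K}\Pr\Big\{|\widetilde\rho-\rho_j|\ge\frac{c\,\varepsilon}{\log n}\Big\}\ge\frac14 .$$
*The suprema are over $P\in\mathcal G_j(\kappa)$ with $\beta_{j+1,j}=0$ and $K\in\mathcal K_\varepsilon$ with $K_2=I$.*

**Corollary 4.2.** *Let $\mathcal H_1,\mathcal H_2$ be infinite–dimensional, and fix $\kappa\le1/(2j+2)$, $\varepsilon\in(0,\varepsilon_0]$ and $M,s>0$. Consider all $K\in\mathcal K_\varepsilon$ and all $P\in\mathcal G_j(\kappa)$ such that $\beta_{p,p}\le Mp^{-s}$ for $p>j$. Over this class, the minimax rates in probability are*
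$$\frac{\varepsilon}{\sqrt{\log n}}\quad\text{for the directions},\qquad\frac{\varepsilon}{\log n}\quad\text{for the correlation}.$$
*Both are attained by (1) with $p=q=\lceil n^b\rceil$, for any $b\in(0,1)$.*

Indeed, with $t=\log n$, the quantity $\eta$ decays polynomially, so $L$ is of order $\log n$.

## 5. Concluding remarks

For Gaussian curves, the persistent bias in canonical analysis is due to outliers that are coordinated across the two curves. Without coordination, and for small $\varepsilon$, outliers can slow estimation to a logarithmic rate but cannot prevent consistency.

The results have three limitations. First, the clean process is Gaussian and the two failure indicators are independent. A common indicator, as in the simulations of [3], is not covered. Second, the estimator (1) establishes what is statistically attainable, and we provide no efficient algorithm for it. Third, the rates are proved only for $\varepsilon\le\varepsilon_0(\kappa)$, and the exact identifiability threshold is only shown to lie in $[1/4,1/2]$.

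## Appendix. Proofs

Primes always refer to a second model $P'$, and $\partial$ denotes differentiation. Unless otherwise stated, $C$ and the $O(\cdot)$ terms depend only on $\kappa$.

### A.1. Hermite functions

We recall some standard facts, see Thangavelu [21]. Let $\psi_k$ be the orthonormal Hermite functions in $L^2(\mathbb R)$, and let $\mathcal N=(x^2-\partial^2-1)/2$, so that $\mathcal N\psi_k=k\psi_k$. Then
$$\sqrt2\,x\psi_k=\sqrt k\,\psi_{k-1}+\sqrt{k+1}\,\psi_{k+1},\qquad \sqrt2\,\partial\psi_k=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1}.\tag{2}$$

Given $\rho\in[0,1)$, define $\lambda\in[0,1)$ by $\rho=2\lambda/(1+\lambda^2)$. A canonical pair $(U,V)$ with correlation $\rho$ is *normalized* if both variates are centered with variance $(1+\lambda^2)/(1-\lambda^2)$. By Mehler's formula, its density is
$$c_\lambda\sum_{k\ge0}\lambda^k\psi_k(x)\psi_k(y),\qquad c_\lambda=\frac{\sqrt{1-\lambda^2}}{2\sqrt\pi}.$$
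The pair is independent of the elements of $\mathcal L_1$ orthogonal to $U$ and of $\mathcal L_2$ orthogonal to $V$, jointly. Hence, for bounded $F$ and bounded $g\in L^2(\mathbb R)$,
$$E\{F(X)g(V)\}=c_\lambda\int(\lambda^{\mathcal N}g)(x)\,E\{F(X)\mid U=x\}\,dx,\qquad \|E\{g(V)\mid X\}\|_1=c_\lambda\|\lambda^{\mathcal N}g\|_1.\tag{3}$$
The same holds with $X$ and $Y$ interchanged, and for $r$ pairs with $\lambda^{\mathcal N}=\prod_i\lambda_i^{\mathcal N_i}$. We also use
$$\|\varphi\|_1\le C\|\varphi\|_2^{1/2}\|x\varphi\|_2^{1/2}\ \text{ on }\mathbb R,\qquad \|\varphi\|_1+\|\varphi\|_\infty\le C_r\Big\|\Big(1+\sum_i\mathcal N_i\Big)^r\varphi\Big\|_2\ \text{ on }\mathbb R^r.\tag{4}$$

**Lemma A.1.** *For $k\ge1$, $\|\partial\psi_k\|_\infty\le Ck^{1/4}$.*

*Proof.* Put $H=(\partial\psi_k)^2+(2k+1-x^2)\psi_k^2$. Since $\partial^2\psi_k=(x^2-2k-1)\psi_k$, we have $\partial H=-2x\psi_k^2$. The identity $\psi_{2l}(0)^2=\pi^{-1/2}\binom{2l}{l}4^{-l}$ and (2) give $H(0)\le C\sqrt k$. This proves the bound when $x^2\le2k+1$.

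For $x>\sqrt{2k+1}$, the function $\psi_k\partial\psi_k$ is increasing and tends to zero, so it is nonpositive. Therefore $(\partial\psi_k)^2$ is decreasing there. Parity completes the proof. ∎

**Lemma A.2.** *Let $\chi$ be a Schwartz function on $\mathbb R^r$ and $z,\xi\in\mathbb R^r$. Put $\varphi_T(x)=\chi(x-Tz)e^{\mathrm iT\xi\cdot x}$ and $n_i=(z_i^2+\xi_i^2)/2$. Let $\bar\varphi_T$ retain the Hermite coefficients of $\varphi_T$ whose indices satisfy $\max_i|k_i-T^2n_i|\le T^{3/2}$. Then $\bar\varphi_T-\varphi_T\to0$ in $L^1$ and in $L^\infty$ as $T\to\infty$.*

*Proof.* Translation and modulation conjugate $\mathcal N_i-T^2n_i$ to $\mathcal N_i+T(z_ix_i-\mathrm i\xi_i\partial_i)$. Hence $\|(\mathcal N_i-T^2n_i)^m\varphi_T\|_2=O(T^m)$ for each $m$.

For a discarded index, $d=\max_i|k_i-T^2n_i|$ exceeds $T^{3/2}$, so
$$\Big(1+\sum_i k_i\Big)^r=O(d^{2r})=O\big(d^mT^{-3(m-2r)/2}\big).$$
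By (4), both norms are $O(T^{3r-m/2})$. Take $m>6r$. ∎

### A.2. A comparison inequality

Say that a function has *weight at most $b$ in $\mathcal F_N$* if it is a mixture of elements of $\mathcal F_N$ with respect to a signed measure of total variation at most $b$.

**Lemma A.3.** *Let $K,K'\in\mathcal K_\varepsilon$ with $\varepsilon\le1/4$. For bounded $f,g$, put*
$$S(f,g)=\|f\|_\infty\|E_P\{g(Y)\mid X\}\|_{L^1(P)}+\|g\|_\infty\|E_{P'}\{f(X)\mid Y\}\|_{L^1(P')}.$$

*(a) If $P_K=P'_{K'}$, then, also for complex–valued functions,*
$$|(P-P')(f\otimes g)|\le\frac{2\varepsilon}{1-2\varepsilon}\,S(f,g).$$

*(b) Let $P,P'\in\mathcal G_j(\kappa)$ be laws on $\mathbb R^p\times\mathbb R^q$ with $\|P_K-P'_{K'}\|_{\mathcal F}\le\eta$. If $|f|,|g|\le1$ and both have weight at most $b$ in $\mathcal F_N$, then*
$$|(P-P')(f\otimes g)|\le C\varepsilon\big\{\|E_P(g\mid X)\|_1+\|E_{P'}(f\mid Y)\|_1+N^{-1/2}\big\}+(b+1)^2N^2\eta .$$

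*Proof.* (a) By a Neumann series, each kernel is invertible on the bounded measurable functions, with inverse of norm at most $1/(1-2\varepsilon)$. Take $\tilde f=(K_1')^{-1}f$ and $\tilde g=K_2^{-1}g$. Evaluating $P_K=P'_{K'}$ at $\tilde f\otimes\tilde g$ gives
$$P(K_1\tilde f\otimes g)=P'(f\otimes K_2'\tilde g).$$
Now $K_1\tilde f-f=\varepsilon(Q_1-Q_1')\tilde f$ has supremum norm at most $2\varepsilon\|f\|_\infty/(1-2\varepsilon)$. The same bound holds for $K_2'\tilde g-g$, with $g$ in place of $f$, and (a) follows.

(b) We replace the exact inverses by functions of small weight.

The operator $g\mapsto E_P(g\mid X)$ has singular values $\prod_i\rho_i^{k_i}$. Its singular functions are products of Hermite polynomials in the canonical variates, see Lancaster [15]. The sum of the squared singular values is $\prod_i(1-\rho_i^2)^{-1}\le C$, so the $(N+1)$–th largest is at most $CN^{-1/2}$.

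Let $\mathcal E$ be the span of the first $N$ singular functions of $Y$. Lowering an index increases the singular value, so these functions have degree less than $N$. Hermite polynomials have real zeros, so each of these functions is a product of affine functions. Thus $\mathrm{sign}(e)\in\mathcal F_N$ for all $e\in\mathcal E$.

For any bounded $\varphi$, there is $J\varphi=c\,\mathrm{sign}(e_*)$, with $e_*\in\mathcal E$ and $0\le c\le\|\varphi\|_\infty$, such that $J\varphi-\varphi\perp\mathcal E$. To see this, let $c$ be the norm of the functional $e\mapsto E_P(e\varphi)$ on $\mathcal E\subset L^1(P)$, attained at $e_*$. A Hahn–Banach extension is represented by a function bounded by $c$. That function equals $c\,\mathrm{sign}(e_*)$ almost surely, because $e_*\ne0$ almost surely.

Define
$$\zeta_0=\frac{J(g-Q_2g)}{1-\varepsilon},\qquad\zeta_{i+1}=-\frac{\varepsilon\,J(Q_2\zeta_i)}{1-\varepsilon},\qquad\tilde g=g+\varepsilon\sum_{i\ge0}\zeta_i .$$
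The series has weight at most $2/(1-2\varepsilon)\le4$. Hence $\tilde g$ has weight at most $b+1$, $\|\tilde g\|_\infty\le2$, and both $K_2\tilde g-g$ and $K_2'\tilde g-g$ are bounded by $6\varepsilon$. By construction $K_2\tilde g-g\perp\mathcal E$, so
$$\|E_P(K_2\tilde g-g\mid X)\|_1\le C\varepsilon N^{-1/2}.$$

Construct $\tilde f$ in the same way from $P'$ and $K_1'$. Writing
$$P_K(\tilde f\otimes\tilde g)-P(f\otimes g)=P\{(K_1\tilde f-f)\otimes g\}+P\{K_1\tilde f\otimes(K_2\tilde g-g)\},$$
we see that this difference is at most $C\varepsilon\{\|E_P(g\mid X)\|_1+N^{-1/2}\}$ in absolute value. The symmetric bound holds for $P'$. Finally, $|(P_K-P'_{K'})(\tilde f\otimes\tilde g)|\le(b+1)^2N^2\eta$. ∎

### A.3. Proof of Theorem 3.1

The common contaminated law dominates both $(1-\varepsilon)^2P$ and $(1-\varepsilon)^2P'$, and $2(1-\varepsilon)^2>1$. Hence $P$ and $P'$ are not mutually singular. By the Feldman–Hájek dichotomy (Bogachev [5]), they are equivalent. They therefore define the same spaces $\mathcal L_1$ and $\mathcal L_2$, with equivalent inner products.

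Let $(U,V)$ be a normalized canonical pair of $P$ with positive correlation, and put $\tau=\log(1/\lambda)$. Take a $P'$–orthogonal basis $(U_i')$ of $\mathcal L_1$ formed by normalized eigenvectors of $R'R'^*$, and put $\tau_i'=\log(1/\lambda_i')$. For vectors in the kernel, $\tau_i'=\infty$, and we adjoin independent auxiliary variables $V_i'$. We use the convention $\infty\cdot0=0$. Define $c_i$ and $d_i$ by
$$U=\text{constant}+\sum_ic_iU_i',\qquad d_i=\frac{\mathrm{Cov}_P(U_i',U)}{\mathrm{Var}_P(U)}.$$
Taking the $P$–covariance with $U$ gives $\sum_ic_id_i=1$. We claim that
$$\sum_i\tau_i'(c_i^2+d_i^2)\le2\tau.\tag{5}$$

Suppose that the sum of the first $r$ terms exceeds $2\tau$, and let $c,d\in\mathbb R^r$ contain the corresponding coefficients. Let $\phi$ be the standard normal density and $\chi_M(z)=\exp(-|z|^2/M)$. Apply Lemma A.2 to
$$\varphi_T(x)=\phi(x-T)e^{\mathrm iTx},\qquad F_T(z)=\chi_M(z-Td)\,e^{-\mathrm iT c\cdot z},$$
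and set
$$g=c_\lambda^{-1}(\lambda^{-\mathcal N}\bar\varphi_T)(V),\qquad f=\bar F_T(U_1',\dots,U_r')\exp\Big\{-\mathrm iT\Big(U-\sum_{i\le r}c_iU_i'\Big)\Big\}.$$
By Lemma A.2, (3) and (4),
$$\|f\|_\infty\le1+o(1),\qquad\|E_P(g\mid X)\|_1\to1,\qquad\|g\|_\infty\le e^{\tau T^2+o(T^2)}.$$

Under $P'$, the variable $U-\sum_{i\le r}c_iU_i'$ is orthogonal to $U_1',\dots,U_r'$. So the last factor of $f$ does not increase the modulus of the conditional expectation, and
$$\|E_{P'}(f\mid Y)\|_1\le\|\lambda'^{\mathcal N}\bar F_T\|_1\le\exp\Big\{-\frac{T^2}2\sum_{i\le r}\tau_i'(c_i^2+d_i^2)+o(T^2)\Big\}.$$
If the sum is infinite, the middle term vanishes for large $T$. In either case $\|g\|_\infty\|E_{P'}(f\mid Y)\|_1\to0$. Consequently, $P'(f\otimes g)\to0$ and $\limsup S(f,g)\le1$.

Under $P$, write $(U_1',\dots,U_r')=dU+Z$, with $Z$ independent of $U$. In (3) the oscillating factors cancel, so
$$P(f\otimes g)\longrightarrow\int\phi(x)\,E\chi_M(dx+Z)\,\mathrm dx .$$
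This limit tends to one as $M\to\infty$. Lemma A.3(a) then gives $1\le2\varepsilon/(1-2\varepsilon)$, which contradicts $\varepsilon<1/4$. This proves (5).

List the distinct positive canonical correlations of the two laws in decreasing order. We show by induction that their canonical subspaces in $\mathcal L_1$ coincide, and that $\mathrm{Cov}_P(\cdot,U)=\mathrm{Cov}_{P'}(\cdot,U)$ for every $U$ in them.

Let $U$ belong to the subspace of $P$ for the next value. By the induction hypothesis, $c_i=d_i=0$ whenever $\tau_i'<\tau$. Therefore
$$2\tau\ge\sum_i\tau_i'(c_i^2+d_i^2)\ge\tau\sum_i(c_i^2+d_i^2)\ge2\tau\sum_ic_id_i=2\tau .$$
Equality forces $c_i=d_i$ for all $i$, and $c_i=0$ unless $\tau_i'=\tau$. Hence $U$ lies in the corresponding subspace of $P'$. Normalized variates with the same correlation have the same variance, so $c_i=d_i$ also gives the equality of the covariances.

Interchanging $P$ and $P'$ completes the induction. Interchanging $X$ and $Y$ gives the result in $\mathcal L_2$. ∎

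### A.4. A modulus of continuity

**Proposition A.1.** *Let $P,P'\in\mathcal G_j(\kappa)$ be laws on $\mathbb R^p\times\mathbb R^q$ and $K,K'\in\mathcal K_\varepsilon$, with $\varepsilon\le\varepsilon_0(\kappa)$. Assume that $\|P_K-P'_{K'}\|_{\mathcal F}\le\eta$ with $\eta>0$, and put $L=\log(e+\varepsilon/\eta)$. Then*
$$\Delta_j(\Phi_j',\Psi_j')\le C(\eta+\varepsilon/\sqrt L),\qquad|\rho_j-\rho_j'|\le C(\eta+\varepsilon/L).$$

*Proof.* We may assume that $\epsilon_1=\varepsilon+\eta$ is small, since otherwise the bounds are trivial. Write $\|\cdot\|$ for the standard deviation under $P$.

*Step 1: a preliminary bound.* The total variation distance between $P_K$ and $P$ is at most $2\varepsilon$, and likewise for $P'$. So $P$ and $P'$ differ by $O(\epsilon_1)$ on products of half–spaces.

Comparing univariate normal distribution functions shows that, for every $\xi$ in $\mathcal L_1$ or $\mathcal L_2$, the two means differ by $O(\epsilon_1\|\xi\|)$ and the two variances by $O(\epsilon_1\|\xi\|^2)$. The orthant formula $1/4+\arcsin(r)/(2\pi)$ then shows that all cross–correlations differ by $O(\epsilon_1)$.

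Let $(U,V)$ and $(U',V')$ be the normalized $j$–th pairs, with correlations $\rho$ and $\rho'$. By **C1** and the Weyl and Wedin inequalities (Stewart and Sun [20]), their signs can be chosen so that
$$|\rho-\rho'|+\|U-U'\|+\|V-V'\|=O(\epsilon_1).\tag{6}$$

Consider the regressions
$$U'=(1+a)U+m+W\ \text{ under }P,\qquad V=(1+b)V'+m'+W'\ \text{ under }P',$$
with centered residuals. Put $w=\|W\|$, $w'=\|W'\|$ and $\ell=\log(\lambda'/\lambda)$.

Let $A'$ be any affine function of $X$ which, under $P'$, is standardized and independent of $U'$. Its regression under $P$ is
$$A'=\gamma U+m_A+A,\qquad m_A=O(\epsilon_1),\quad\mathrm{Var}_P(A)=1+O(\epsilon_1).$$
Let $\gamma_*$ be the supremum of $|\gamma|$ over these regressions and over those obtained by interchanging both $X\leftrightarrow Y$ and $P\leftrightarrow P'$. Set $\gamma_*=0$ if there are none. Define
$$D_k=k(|a|+|b|+|\ell|)+\sqrt k\,(|m|+|m'|+w+w'+\gamma_*).$$
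The preceding bounds give $D_k\le Ck\epsilon_1$. In Steps 2–4 we prove that there are $c_0,k_0,C_1$ such that
$$k\ge k_0\ \text{ and }\ D_k\le c_0\quad\Longrightarrow\quad D_k\le C_1(\varepsilon+\eta e^{C_1k}).\tag{7}$$

*Step 2: test functions.* Assume that $k\ge10$ and $D_k\le1$. Take
$$f=k^{-1/2}\partial\psi_k,\qquad g=k^{-1/2}\partial\psi_{k+i}\quad(|i|\le4),\qquad h=1\ \text{ or }\ h=\tanh .$$
By Lemma A.1, $f$ and $g$ are bounded by $Ck^{-1/4}$. By (2), (3), (4) and $k|\ell|\le1$,
$$\|E_P\{g(V)\mid X\}\|_1+\|E_{P'}\{f(U')h(A')\mid Y\}\|_1\le C\lambda^kk^{1/4}.$$

The representation $f(x)=\frac12\int\partial f(t)\,\mathrm{sign}(x-t)\,dt$ also holds for $g$ and $\tanh$. It shows that $k^{1/4}f(U')h(A')$ and $k^{1/4}g(V)$ have weight at most $Ck$ in $\mathcal F_2$. Lemma A.3(b), with $N=\lceil\lambda^{-2k}\rceil$, yields
$$\big|(P-P')\{f(U')h(A')g(V)\}\big|\le C\lambda^k(\varepsilon+\eta e^{Ck}).\tag{8}$$

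*Step 3: expansion.* By (3), the two expectations in (8) are
$$c_\lambda\int(\lambda^{\mathcal N}g)(x)\,E_P\big\{f((1+a)x+m+W)\,h(\gamma x+m_A+A)\big\}\,dx$$
and
$$c_{\lambda'}\int(\lambda'^{\mathcal N}f)(x)\,E_{P'}\big\{h(A')\,g((1+b)x+m'+W')\big\}\,dx .$$

Apply Taylor's formula to
$$s\mapsto f\{x+s(ax+m+W)\}\,h\{A+s(\gamma x+m_A)\}.$$
From (2), $\|x^{r_1}\partial^{r_2}f\|_2\le Ck^{(r_1+r_2)/2}$ for $r_1+r_2\le4$. Changing variables to the argument of $f$, the second derivative in $s$ therefore has $L^2(dx)$ norm at most
$$C\{k|a|+\sqrt k(|m|+|W|+|\gamma|)+|m_A|\}^2 .$$
Its expectation is $O(D_k^2+\epsilon_1^2)$. The second integral is treated in the same way. Moreover, with $\Lambda=\lambda^{\mathcal N-k}$,
$$c_{\lambda'}\lambda'^{\mathcal N}f=c_\lambda\lambda^k\{(1+k\ell)\Lambda f+O(D_k^2+\epsilon_1)\}\quad\text{in }L^2 .$$

Put $\mathcal R=\varepsilon+\eta e^{Ck}+D_k^2+D_k/k$. For $h=1$, the terms of order zero cancel in (8), leaving
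$$\langle\Lambda g,(ax+m)\partial f\rangle-\langle\Lambda f,(bx+m')\partial g\rangle-k\ell\langle\Lambda f,g\rangle=O(\mathcal R).\tag{9}$$
For $h=\tanh$, we use $Eh(A)=0$ and Stein's identity $E\{Wh(A)\}=\mathrm{Cov}(W,A)\,E\partial h(A)$. Dividing by the positive constant $E_{P'}\partial h(A')$, we get
$$\langle\Lambda g,\omega\,\partial f+\gamma xf\rangle-\theta\langle\Lambda f,\partial g\rangle=O(\mathcal R),\tag{10}$$
where $\omega=\mathrm{Cov}_P(W,A')$ and $\theta=\mathrm{Cov}_{P'}(A',W')$.

*Step 4: solving the equations.* Identify $\psi_{k+l}$ with the monomial $z^l$, for $|l|\le8$. By (2), up to a relative error $O(1/k)$, the operators $x$, $\partial$ and $x\partial$ act as multiplication by
$$\sqrt{k/2}\,(z^{-1}+z),\qquad\sqrt{k/2}\,(z^{-1}-z),\qquad(k/2)(z^{-2}-z^2),$$
respectively. The operator $\Lambda$ substitutes $\lambda z$ for $z$.

It follows that, up to $O(D_k/k)$, the left sides of (9) and (10) equal the coefficient of $z^i$ in
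$$\tfrac12(z-z^{-1})\{(\lambda z)^{-1}-\lambda z\}\,G(\lambda z),$$
where $G$ is, respectively,
$$G_1(z)=\frac k2\{(a+\lambda^2b)z^{-2}-(a+\lambda^{-2}b)z^2\}+\sqrt{\frac k2}\{(m+\lambda m')z^{-1}-(m+\lambda^{-1}m')z\}-k\ell,$$
$$G_2(z)=\sqrt{\frac k2}\,\{(\gamma+\omega+\lambda\theta)z^{-1}+(\gamma-\omega-\lambda^{-1}\theta)z\}.$$

The range $|i|\le4$ covers all coefficients of this product. Multiplication by a nonzero Laurent polynomial is injective, and $\lambda$ lies in a compact subset of $(0,1)$. Hence all coefficients of $G_1$ and $G_2$ are $O(\mathcal R)$.

From $G_1$ we obtain
$$k(|a|+|b|+|\ell|)+\sqrt k(|m|+|m'|)=O(\mathcal R).\tag{11}$$
From $G_2$ and the identity $\lambda+\lambda^{-1}=2/\rho$ we obtain, for every $A'$,
$$|\rho\omega+\theta|\le C\mathcal R/\sqrt k,\qquad|\gamma|\le C(w+w'+\mathcal R/\sqrt k).\tag{12}$$
The analogous bounds hold after interchanging $X\leftrightarrow Y$ and $P\leftrightarrow P'$.

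Let $W'_\perp$ be the $P$–projection of $W'$ onto the orthogonal complement of $V$. By Step 1, $\|W'_\perp\|\ge w'/2$. Also by Step 1, every $P$–unit vector orthogonal to $U$ is within $O(\epsilon_1)$ of an admissible $A'$. Replacing $P'$ by $P$ in (12) and in its counterpart therefore gives
$$\|\rho W+RW'_\perp\|+\|\rho W'_\perp+R^*W\|\le C\mathcal R/\sqrt k+C\epsilon_1(w+w').$$

On $U^\perp\times V^\perp$, the self–adjoint operator $(\xi,\zeta)\mapsto(\rho\xi+R\zeta,\rho\zeta+R^*\xi)$ has eigenvalues among $\rho$ and $\rho\pm\rho_l$, $l\ne j$. By **C1**, all of them have modulus at least $\kappa$. As $\epsilon_1$ is small, we conclude that $w+w'\le C\mathcal R/\sqrt k$.

Together with (11) and (12), this gives
$$D_k\le C(\varepsilon+\eta e^{Ck}+D_k^2+D_k/k).$$
Taking $c_0$ small and $k_0$ large proves (7).

*Step 5: induction on $k$.* Put $k_*=\lfloor C_1^{-1}\log(\varepsilon/\eta)\rfloor$. If $k_*<k_0$, then $L\le C$, and (6) proves the proposition.

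Otherwise $\eta\le\varepsilon$. Choose $\varepsilon_0$ so that $D_{k_0}\le2Ck_0\varepsilon_0\le c_0$ and $4C_1\varepsilon_0\le c_0$. If $k_0\le k\le k_*$ and $D_k\le c_0$, then (7) gives $D_k\le2C_1\varepsilon$. Hence $D_{k+1}\le2D_k\le c_0$. By induction, $D_{k_*}\le2C_1\varepsilon$.

Since $k_*\ge L/C$, we obtain $|\ell|\le C\varepsilon/L$ and $w+w'\le C\varepsilon/\sqrt L$. Finally, $|\rho-\rho'|\le C|\ell|$ and $\Delta_j(\Phi_j',\Psi_j')\le C(w+w')$. ∎

### A.5. Proof of Theorem 4.1

For $f,g\in\mathcal F_N$, the product $f\otimes g$ is the sign of a polynomial of degree at most $2N$ in $N^2(p+q+2)$ parameters. By the bound of Goldberg and Jerrum [10], the sets where it is positive, and those where it is negative, have VC dimension at most $CN^2(p+q)\log(eN)$.

For a class of sets of VC dimension $v$, the uniform deviation of the empirical measure is at most $C\sqrt{(v+u)/n}$ with probability at least $1-e^{-u}$. This follows from the maximal inequality in van der Vaart and Wellner [22] and the bounded differences inequality. Apply it with $u=t+\log\{2N(N+1)\}$ and take a union bound over $N$ and the two signs. With probability at least $1-e^{-t}$, the $\mathcal F$–distance from $P_n$ to the law of the recorded scores is at most $C\sqrt{(p+q+t)/n}$.

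We may assume that $\beta_{p,q}\le\kappa/4$, since otherwise the theorem is trivial. Let $P^\circ$ be the Gaussian law with the same marginals as $P$ and cross–correlation operator $\Pi_pR\Pi_q$. Both cross–correlation operators have norm at most $1-\kappa$. The Gaussian Kullback–Leibler formula and Pinsker's inequality therefore give
$$d_{\mathrm{TV}}(P_K,P^\circ_K)\le d_{\mathrm{TV}}(P,P^\circ)\le C\beta_{p,q}.$$

Under $P^\circ$, the residuals of $X$ and $Y$ after regression on their own retained scores are independent of each other and of all retained scores. Averaging the kernels over these residuals shows that, under $P^\circ_K$, the recorded scores have law $\bar P_{\bar K}$. Here $\bar K\in\mathcal K_\varepsilon$ acts on $\mathbb R^p\times\mathbb R^q$, and $\bar P$ is the law of the clean retained scores.

By the Weyl and Wedin inequalities, $\bar P\in\mathcal G_j(\kappa/2)$, and its $j$–th canonical correlation and variates are within $C\beta_{p,q}$ of those of $P$. Thus $(\bar P,\bar K)$ is admissible in (1) and $\|P_n-\bar P_{\bar K}\|_{\mathcal F}\le C\eta$. It follows that
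$$\|\widehat P_{\widehat K}-\bar P_{\bar K}\|_{\mathcal F}\le C\eta .$$
Proposition A.1 and the triangle inequality conclude the proof. ∎

### A.6. Proof of Theorem 4.2

Let the standardized scores $x_i,y_i$ of $P$ be independent, except that $\mathrm{Corr}(x_i,y_i)=(j+1-i)/(j+1)$ for $i\le j$. Let $\pi(x,y)$ be the density of $(x_j,y_j)$. Convolutions below act on the first argument, and constants depend only on $j$.

Take a real Schwartz function $v$ whose Fourier transform equals one on $[-1,1]$, and put $v_B(x)=Bv(Bx)$. Given $y_j$, the score $x_j$ is normal with a fixed positive variance. The inequality $\|F\|_1\le C(\|\widehat F\|_2+\|\partial\widehat F\|_2)$ then gives
$$\|\pi*v_B-\pi\|_1\le Ce^{-cB^2}\le\frac1{4n}\tag{13}$$
for $B=C'\sqrt{\log n}$ with $C'$ large.

For each of the two claims, we construct a second law $P'$ and kernels such that the two contaminated laws are at $L^1$ distance at most $1/(2n)$. No test based on $n$ observations can then have both error probabilities below $1/4$. In both constructions, $P$ and $P'$ belong to the class in the statement, provided that the constant $c$ is small.

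*Directions.* Put $\delta=c\varepsilon/B$, and let $P'$ be obtained by replacing $x_j$ with $x_j-\delta x_{j+1}$. The densities of $(x_j,x_{j+1},y_j)$ under $P$ and $P'$ are $\pi(x,y)\phi(z)$ and $\pi(x+\delta z,y)\phi(z)$. Let
$$G(x,z)=\{v_B(x+\delta z)-v_B(x)\}\phi(z).$$
Then $\int G=0$ and $\|G\|_1\le C\delta B\le\varepsilon$. The measures $(1-\varepsilon)G^\pm/\varepsilon$ have the same mass, which is at most one. Complete both to probability measures $\nu^\pm$ with the same atom at the origin.

Under $P$, let $Q_1$ replace the two scores by $(x_j,0)$ plus a draw from $\nu^+$. Under $P'$, let $Q_1'$ replace them by $(x_j+\delta x_{j+1},0)$ plus a draw from $\nu^-$. The contributions of the atoms cancel, and $P'_{K'}-P_K$ has density
$$(1-\varepsilon)\Big[\{\pi(x+\delta z,y)-\pi(x,y)\}\phi(z)-\int\pi(s,y)G(x-s,z)\,ds\Big].$$
By (13), its $L^1$ norm is at most $1/(2n)$.

The two canonical variates are $x_j$ and $x_j+\delta x_{j+1}$. Their angle is of order $\delta$, and the covariance norms of $P$ and $P'$ are uniformly equivalent. An estimator with error below a small multiple of $\delta$ would therefore distinguish the two laws. This proves the first bound.

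*Correlation.* Put $\sigma^2=c\varepsilon/B^2$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Define $P'$ by replacing $\pi$ with $\pi'=\pi*\phi_\sigma$. Then $\rho_j'=\rho_j/\sqrt{1+\sigma^2}$.

Let $G=v_B*\phi_\sigma-v_B$, and let $u_B$ be the Cauchy density with scale $1/B$. Since $\sigma B\le1$, rescaling and the heat equation give
$$|G|\le C\sigma^2B^2u_B,\qquad u_B*\phi_\sigma\ge u_B/C .$$
Hence $u_B*\phi_\sigma+(1-\varepsilon)G/\varepsilon$ is a probability density when $c$ is small.

Under $P$, let $Q_1$ add noise with this density to $x_j$. Under $P'$, let $Q_1'$ add noise with density $u_B$. Then $P'_{K'}-P_K$ has density
$$(1-\varepsilon)(\pi'-\pi-\pi*G)=(1-\varepsilon)\{(\pi-\pi*v_B)*\phi_\sigma-(\pi-\pi*v_B)\}.$$
By (13), its $L^1$ norm is at most $1/(2n)$. Since $|\rho_j-\rho_j'|$ is of order $\varepsilon/\log n$, the second bound follows. ∎
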